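\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\title{A short entropy proof of a non-asymptotic approximation\\ for Pearson's chi-square statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the cumulative distribution function of Pearson's statistic, for $n$ observations and cell probabilities $p_i$, is uniformly within $\frac{3}{2}\{\sum_i (np_i)^{-1}\}^{1/2}$ of its chi-square limit. This implies the main theorem of Bax and Ouimet (2023), and removes both its logarithmic factor and its restriction on the sample size. The proof bounds $\log k!$ from below by a cubic polynomial, takes expectations, and concludes with Pinsker's inequality and the triangle inequality. It uses no local limit theorem, no truncation and no Berry--Esseen theorem. As an application, we obtain finite-sample confidence intervals for functions of the weights of a discrete distribution.
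\end{abstract}

\section{Introduction}\label{sec:intro}

How precisely does a finite sample determine the weights of a discrete distribution? Suppose that $n$ independent observations fall into $d+1$ categories with probabilities $p_1,\dots,p_{d+1}$, and let $K_1,\dots,K_{d+1}$ be the counts. A classical answer is to retain the weights for which Pearson's statistic
\begin{equation}\label{eq:Pearson}
T(\bb{K},\bb{p}) := \sum_{i=1}^{d+1} \frac{(K_i - np_i)^2}{np_i}
\end{equation}
stays below a quantile of the $\chi_d^2$ distribution. To guarantee the coverage of this confidence set at a given $n$, one needs an explicit bound on the error of the chi-square approximation. The main theorem of \citet[Theorem~2.7]{BO} provides one: if $\min_i p_i \geq 1/\tau$ and $n\geq \tau^4$, then the two cumulative distribution functions (c.d.f.s) differ by at most
\begin{equation}\label{eq:BO}
\frac{1.26\,\tau^3 (d+1) (\log n)^{3/2}}{n^{1/2}}.
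\end{equation}

The purpose of this paper is to prove that theorem by a much shorter argument, which also gives a smaller bound for every $n\geq 1$. Bax and Ouimet expand the multinomial probabilities on a central region, control the rest with Hoeffding's inequality and truncated moments, and then compare an ellipsoid with a union of lattice cubes. Two observations make these steps unnecessary. First, Pinsker's inequality only requires an \emph{upper} bound on the \emph{mean} of the log-probability. Since $\log\Gamma$ has a positive fourth derivative, it lies above its cubic Taylor polynomials everywhere, so three binomial moments give such a bound. Second, $T^{1/2}$ is a norm of the centered counts, and its limiting density is at most $1$ in every dimension. The triangle inequality therefore removes the noise that is added to make the counts continuous.

The plan of jittering the counts by uniform noise and bounding an information distance to the normal law comes from \citet{Carter} and \citet[Lemma~3.1]{Ouimet}, and it is also the plan of \citet{BO}. Our entropy computation has close precedents in dimension one. \citet{RSH} compare a jittered Poisson variable with a normal variable through an expansion of the Poisson entropy, and \citet{GK} treat the symmetric binomial on their way to a discrete entropic central limit theorem. Taylor minorants of odd degree are used by \citet{ALY}, who apply them to $x\log x$ within integral representations to bound the Poisson and binomial entropies. For bounds on the multinomial entropy, see \citet{Kaji}. What we add is to apply the minorant to $\log\Gamma$ itself, to jitter the cumulative counts so that no cell moves by more than $1$, and to assemble these steps into an elementary proof of the c.d.f.\ comparison.

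The rate $n^{-1/2}$ is not new. As reported in \citet[Section~4]{GPR}, \citet{Mann} deduced the bound $250\,(d+1)\tau^{3/2}n^{-1/2}$ from the multivariate Berry--Esseen theorem of \citet{Gotze}, and the theorem of \citet{Bentkus} gives $400\,(d+1)^{1/4}\tau^{3/2}n^{-1/2}$. In both derivations, the work is done by the quoted theorem. Our bound is smaller than either, and we have not found it in the literature. By Stein's method, \citet[Corollary~4.2]{GPR} obtain a bound that decays more slowly in $n$ but, unlike ours, does not deteriorate with $d$ when $n\min_i p_i$ is fixed. For fixed weights and $d\geq 2$, faster rates are known without explicit constants; see \citet{Yarnold}.

Section~\ref{sec:results} introduces the notation and states the results, and Section~\ref{sec:application} applies them to confidence intervals. The proofs are in Appendix~\ref{sec:proofs}, and the two estimates they use are established in Appendix~\ref{sec:estimates}. The only analytic results we quote are Pinsker's inequality, Stirling's formula and the series for $(\log\Gamma)''$.

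\section{Definitions and theoretical results}\label{sec:results}

Fix integers $d,n\geq 1$ and a vector $\bb{p}$ in the open simplex $\mathcal{S}_d^o := \{\bb{p}\in (0,1)^d : \sum_{i=1}^d p_i < 1\}$. Put $p_{d+1} := 1-\sum_{i=1}^d p_i$ and
\[
\mu_i := np_i, \qquad \sigma := \Bigg(\sum_{i=1}^{d+1}\frac{1}{\mu_i}\Bigg)^{1/2}, \qquad \Sigma_{\bb{p}} := \mathrm{diag}(\bb{p}) - \bb{p}\bb{p}^{\top}.
\]
For $\tau\geq d+1$, let $\mathcal{P}_{\tau}$ be the set of $\bb{p}\in\mathcal{S}_d^o$ such that $p_i\geq 1/\tau$ for all $1\leq i\leq d+1$. We will compare
\[
\bb{K}\sim \mathrm{Multinomial}(n,\bb{p}) \qquad\text{and}\qquad \bb{Y}\sim \mathrm{Normal}_d(n\bb{p},n\Sigma_{\bb{p}}),
\]
where $\bb{K} = (K_1,\dots,K_d)$ and $K_{d+1} := n-\sum_{i=1}^d K_i$.

Recall that $\Sigma_{\bb{p}}^{-1} = \mathrm{diag}(\bb{p})^{-1} + p_{d+1}^{-1}\bb{1}\bb{1}^{\top}$ and $\det\Sigma_{\bb{p}} = \prod_{i=1}^{d+1}p_i$ \citep{TS}. The natural Euclidean norm on $\R^d$ is thus given by
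\begin{equation}\label{eq:norm}
\|\bb{x}\|_*^2 := \bb{x}^{\top}(n\Sigma_{\bb{p}})^{-1}\bb{x} = \sum_{i=1}^{d}\frac{x_i^2}{\mu_i} + \frac{(x_1+\dots+x_d)^2}{\mu_{d+1}}.
\end{equation}
In this notation,
\[
\|\bb{K}-n\bb{p}\|_*^2 = T(\bb{K},\bb{p}), \qquad \|\bb{Y}-n\bb{p}\|_*^2\sim\chi_d^2.
\]
With $k_{d+1} := n-\sum_{i=1}^d k_i$, the mass function of $\bb{K}$ (on its support) and the density of $\bb{Y}$ are
\begin{equation}\label{eq:densities}
P(\bb{k}) = n!\prod_{i=1}^{d+1}\frac{p_i^{k_i}}{k_i!}, \qquad
\phi(\bb{y}) = \phi_0\, e^{-\|\bb{y}-n\bb{p}\|_*^2/2}, \qquad
\phi_0 := \frac{\sqrt{2\pi n}}{\prod_{i=1}^{d+1}\sqrt{2\pi\mu_i}}.
\end{equation}

We proceed in three steps. The first takes the place of a local limit theorem, and amounts to a lower bound on the entropy of $\bb{K}$.

\begin{proposition}[Mean log-ratio]\label{prop:entropy}
We have
\[
\EE\log\frac{P(\bb{K})}{\phi(\bb{K})} \leq \frac{5\sigma^2}{12}.
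\]
\end{proposition}

The second step turns this into a total variation bound. Let $V_1,\dots,V_d$ be uniform on $[-1/2,1/2)$, independent of each other and of $\bb{K}$, and set $V_0 = V_{d+1} := 0$. Define
\begin{equation}\label{eq:jitter}
U_i := V_i - V_{i-1} \quad (1\leq i\leq d+1), \qquad \bb{U} := (U_1,\dots,U_d), \qquad \bb{X} := \bb{K}+\bb{U}.
\end{equation}
In other words, $V_i$ is added to the cumulative count $K_1+\dots+K_i$.

\begin{proposition}[Total variation]\label{prop:TV}
We have $\|\bb{X}-\bb{K}\|_*\leq\sigma$ and, for every Borel set $B\subseteq\R^d$,
\[
|\PP(\bb{X}\in B) - \PP(\bb{Y}\in B)| \leq \frac{\sigma}{2}.
\]
\end{proposition}

The third step removes the jitter and gives the main result.

\begin{theorem}[C.d.f.\ comparison]\label{thm:main}
For all $d,n\geq 1$, $\bb{p}\in\mathcal{S}_d^o$ and $\ell\geq 0$,
\begin{equation}\label{eq:main}
\big|\PP\{T(\bb{K},\bb{p})\leq\ell\} - \PP(\chi_d^2\leq\ell)\big| \leq \frac{3}{2}\Bigg(\sum_{i=1}^{d+1}\frac{1}{np_i}\Bigg)^{1/2}.
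\end{equation}
In particular, for every $\tau\geq d+1$,
\begin{equation}\label{eq:uniform}
\sup_{\bb{p}\in\mathcal{P}_{\tau}}\big|\PP\{T(\bb{K},\bb{p})\leq\ell\} - \PP(\chi_d^2\leq\ell)\big| \leq \e_n := \frac{3}{2}\sqrt{\frac{\tau(d+1)}{n}},
\end{equation}
and $\e_n$ is smaller than the bound \eqref{eq:BO} whenever $n\geq\tau^4$.
\end{theorem}

\begin{remark}
The factor $3/2$ in \eqref{eq:main} cannot be replaced by a number below $(2\pi)^{-1/2}\approx 0.399$. Indeed, take $d=1$, $p_1=1/2$, $\ell=0$ and $n$ even. Then $\sigma = 2n^{-1/2}$, and the left-hand side equals $\binom{n}{n/2}2^{-n}\sim(2\pi)^{-1/2}\sigma$ as $n\to\infty$.
\end{remark}

\section{Application to confidence intervals}\label{sec:application}

\subsection{Description of the problem}

We observe $\bb{N}\sim\mathrm{Multinomial}(n,\bb{p}_0)$, where the unknown vector $\bb{p}_0$ is assumed to lie in $\mathcal{P}_{\tau}$ for a known $\tau$. Given a function $f:\mathcal{S}_d^o\to\R$, such as the negative entropy, and a level $\alpha\in(0,1)$, we want an interval that contains $f(\bb{p}_0)$ with probability at least $1-\alpha$.

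\subsection{Solution to the problem}

Following \citet{BO}, we optimize $f$ over a sublevel set of Pearson's statistic. Theorem~\ref{thm:main} tells us how far to raise the asymptotic threshold.

\begin{corollary}[Finite-sample coverage]\label{cor:coverage}
Suppose that $\e_n<\alpha$, and let $c$ be the quantile of order $1-\alpha+\e_n$ of the $\chi_d^2$ distribution. Then the set $\mathcal{C} := \{\bb{p}\in\mathcal{S}_d^o : T(\bb{N},\bb{p})\leq c\}$ is convex and, for all $\bb{p}_0\in\mathcal{P}_{\tau}$,
\[
\PP\Big\{\inf_{\bb{p}\in\mathcal{C}} f(\bb{p}) \leq f(\bb{p}_0) \leq \sup_{\bb{p}\in\mathcal{C}} f(\bb{p})\Big\} \geq 1-\alpha.
\]
\end{corollary}

For example, the weights $(0.2,0.3,0.5)$ considered by \citet{BO} are covered by $d=2$ and $\tau=5$. Then $\e_n = 0.01$ at $n = 337\,500$, a sample size at which \eqref{eq:BO} still exceeds $36$.

\appendix

\section{Proofs}\label{sec:proofs}

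We use Stirling's formula in the form
\begin{equation}\label{eq:Stirling}
\Gamma(x+1) = \sqrt{2\pi x}\,(x/e)^x\,e^{r(x)}, \quad x>0, \qquad \text{with $r$ positive and decreasing}.
\end{equation}
Both properties of $r$ are immediate from Binet's expression $r(x) = 2\int_0^{\infty}\arctan(t/x)\,(e^{2\pi t}-1)^{-1}\,\rd t$; see \citet[\S12.32]{WW}. We also use Pinsker's inequality \citep[Lemma~2.5]{Tsybakov}: if $\bb{X}$ and $\bb{Y}$ have densities $\psi$ and $\phi$, then for every Borel set $B$,
\begin{equation}\label{eq:Pinsker}
|\PP(\bb{X}\in B) - \PP(\bb{Y}\in B)|^2 \leq \frac{1}{2}\,\EE\log\frac{\psi(\bb{X})}{\phi(\bb{X})}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
All sums and products run over $1\leq i\leq d+1$. Each $K_i$ is $\mathrm{Binomial}(n,p_i)$, so $\EE\,T(\bb{K},\bb{p}) = \sum_i(1-p_i) = d$, and
\[
\EE\log\phi(\bb{K}) = \log\phi_0 - \frac{d}{2}.
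\]
Applying Lemma~\ref{lem:factorial} to each $\EE\log K_i!$ gives
\[
\EE\log P(\bb{K}) = \log n! + \sum_i\big(\mu_i\log p_i - \EE\log K_i!\big)
\leq \log\Bigg\{n!\prod_i\frac{p_i^{\mu_i}}{\Gamma(\mu_i+1)}\Bigg\} - \frac{d}{2} + \frac{5\sigma^2}{12}.
\]
By \eqref{eq:Stirling} and the identity $\prod_i(ep_i/\mu_i)^{\mu_i} = (e/n)^n$, the quantity in braces equals $\phi_0\exp\{r(n)-\sum_i r(\mu_i)\}$. This is at most $\phi_0$, because $r(n)\leq r(\mu_1)$ and $r>0$. Subtracting the first display from the second proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:TV}]
Since $U_1+\dots+U_d = -U_{d+1}$, Equation~\eqref{eq:norm} gives $\|\bb{U}\|_*^2 = \sum_{i=1}^{d+1}U_i^2/\mu_i$. For every $i$, we have $|U_i|\leq 1$ and $\EE U_i^2\leq 1/12+1/12$. Hence
\[
\|\bb{U}\|_*\leq\sigma, \qquad \EE\|\bb{U}\|_*^2\leq\frac{\sigma^2}{6}.
\]

Write $\bb{U} = M\bb{V}$, where $\bb{V} := (V_1,\dots,V_d)$. The matrix $M$ is triangular, with integer entries and unit diagonal, so it preserves volume and maps $\Z^d$ onto itself. The cells $\bb{k}+M[-1/2,1/2)^d$, $\bb{k}\in\Z^d$, therefore have volume $1$ and partition $\R^d$. Thus $\bb{X}$ has a density $\psi$ equal to $P(\bb{k})$ on the cell of $\bb{k}$, and $\psi(\bb{X}) = P(\bb{K})$.

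As $\bb{U}$ is centered and independent of $\bb{K}$, we have $\EE\|\bb{X}-n\bb{p}\|_*^2 = \EE\|\bb{K}-n\bb{p}\|_*^2 + \EE\|\bb{U}\|_*^2$. By \eqref{eq:densities} and Proposition~\ref{prop:entropy},
\[
\EE\log\frac{\psi(\bb{X})}{\phi(\bb{X})} = \EE\log\frac{P(\bb{K})}{\phi(\bb{K})} + \frac{1}{2}\,\EE\|\bb{U}\|_*^2 \leq \frac{5\sigma^2}{12}+\frac{\sigma^2}{12} = \frac{\sigma^2}{2}.
\]
The conclusion follows from \eqref{eq:Pinsker}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s\in\R$, let $H(s) := \PP(\|\bb{Y}-n\bb{p}\|_*\leq s)$. By Lemma~\ref{lem:chi}, $H$ is $1$-Lipschitz on $\R$. With $t := \sqrt{\ell}$, the triangle inequality and Proposition~\ref{prop:TV} give
\begin{align*}
\PP(\|\bb{K}-n\bb{p}\|_*\leq t) &\leq \PP(\|\bb{X}-n\bb{p}\|_*\leq t+\sigma) \leq H(t+\sigma)+\frac{\sigma}{2} \leq H(t)+\frac{3\sigma}{2},\\
\PP(\|\bb{K}-n\bb{p}\|_*\leq t) &\geq \PP(\|\bb{X}-n\bb{p}\|_*\leq t-\sigma) \geq H(t-\sigma)-\frac{\sigma}{2} \geq H(t)-\frac{3\sigma}{2}.
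\end{align*}
This is \eqref{eq:main}. On $\mathcal{P}_{\tau}$, we have $\sigma^2\leq\tau(d+1)/n$, which yields \eqref{eq:uniform}. Finally, the ratio of \eqref{eq:BO} to $\e_n$ is $0.84\,\tau^{5/2}(d+1)^{1/2}(\log n)^{3/2}$, which exceeds $1$ when $\tau\geq 2$ and $n\geq\tau^4\geq 16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
The function $\bb{p}\mapsto T(\bb{N},\bb{p}) = \sum_{i=1}^{d+1}N_i^2/(np_i)-n$ is convex, hence so is $\mathcal{C}$. The interval contains $f(\bb{p}_0)$ whenever $T(\bb{N},\bb{p}_0)\leq c$. By \eqref{eq:uniform}, this event has probability at least $\PP(\chi_d^2\leq c)-\e_n = 1-\alpha$.
\end{proof}

\section{Moment and density estimates}\label{sec:estimates}

The first lemma is used for Proposition~\ref{prop:entropy}, and the second for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:factorial}
Let $\xi\sim\mathrm{Binomial}(n,p)$ with $n\geq 1$ and $0<p<1$, and put $\mu := np$. Then
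\[
\EE\log\xi! \geq \log\Gamma(\mu+1) + \frac{1-p}{2} - \frac{5}{12\mu}.
\]
\end{lemma}

\begin{proof}
For $x>-1$, let $g(x) := \log\Gamma(x+1)$, so that $g''(x) = \sum_{j\geq 1}(x+j)^{-2}$ \citep[\S12.16]{WW}. Since $g^{(4)}(x) = 6\sum_{j\geq 1}(x+j)^{-4}>0$, Taylor's theorem gives, for every value of $\xi$,
\[
\log\xi! \geq g(\mu) + g'(\mu)(\xi-\mu) + \frac{g''(\mu)}{2}(\xi-\mu)^2 + \frac{g'''(\mu)}{6}(\xi-\mu)^3.
\]
The trapezoidal rule overestimates the integral of the convex function $t^{-2}$, and $t^{-3}$ is decreasing. Therefore,
\[
\frac{1}{2\mu^2}+g''(\mu) \geq \int_{\mu}^{\infty}\frac{\rd t}{t^2} = \frac{1}{\mu}, \qquad
|g'''(\mu)| = \sum_{j\geq 1}\frac{2}{(\mu+j)^3} \leq \int_{\mu}^{\infty}\frac{2\,\rd t}{t^3} = \frac{1}{\mu^2}.
\]
The first three central moments of $\xi$ are $0$, $\mu(1-p)$ and $\mu(1-p)(1-2p)$, and the last is at most $\mu$ in absolute value. Taking expectations, we get
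\[
\EE\log\xi! - g(\mu) \geq \frac{\mu(1-p)}{2}\Big(\frac{1}{\mu}-\frac{1}{2\mu^2}\Big) - \frac{1}{6\mu} \geq \frac{1-p}{2} - \frac{5}{12\mu}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chi}
For every $d\geq 1$, the square root of a $\chi_d^2$ random variable has a density bounded by $1$.
\end{lemma}

\begin{proof}
The density at $t>0$ is $t^{d-1}e^{-t^2/2}/\{2^{d/2-1}\Gamma(d/2)\}$. The numerator is largest at $t^2 = d-1$, so it is at most $d^{(d-1)/2}e^{-(d-1)/2}$. By \eqref{eq:Stirling}, we have $\Gamma(x)\geq\sqrt{2\pi}\,x^{x-1/2}e^{-x}$, so the denominator is at least $\sqrt{\pi}\,d^{(d-1)/2}e^{-d/2}$. The ratio is at most $\sqrt{e/\pi}<1$.
\end{proof}

\end{document}
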